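\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Defn.}
\newtheorem{scenario}{Scenario}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\wit}{\operatorname{wit}}

\begin{document}

\title{A Nearly Tight Time--Space Tradeoff for Listing Large Dot Products of Separately Indexed Nonnegative Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given nonnegative integer matrices $A$ and $B$ and a threshold $\tau$, we wish to list every pair of columns with dot product at least $\tau$, and no pair with dot product below $\tau/4$. The diamond sampling method of Ballard, Kolda, Pinar, and Seshadhri does this with $\Ot(D)$ samples. Here $D=K\|W\|_1/\tau^2$, the entries are at most $K$, and $\|W\|_1$ is the total weight of three-paths. We show that, in the worst case, $D$ measures the \emph{product} of time and working memory. With $S$ words of memory (at least logarithmically many) and read-only prefix sums, the expected time can be reduced to $\Ot(D/S)$, plus terms for the input and for the wedge count. Conversely, for every fixed $\eps>0$ and all $\tau$ above a constant, we give binary inputs on which any randomized algorithm needs time $D^{1-\eps}/S$, throughout the polynomial range of $S$ where $D/S$ is the leading term. These inputs have polynomially many large dot products. The lower bound is unconditional and permits any output order. It also permits read-only indexes of unlimited size, provided that $A$ and $B$ are indexed separately.
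\end{abstract}

\section{Introduction}

Similarity joins, link prediction, and recommendation all call for the large entries of a product $C=A^TB$ that is too big to store. The columns $\vec a_1,\dots,\vec a_m$ of $A$ and $\vec b_1,\dots,\vec b_n$ of $B$ are $d$-dimensional feature vectors, and $c_{ij}=\vec a_i\cdot\vec b_j$. Ballard, Kolda, Pinar, and Seshadhri~\cite{BKPS} call the search for the $t$ largest entries $t$-MAD (Maximum All-pairs Dot-product). Their main guarantee concerns the following threshold version.

\begin{definition}[$\tau$-separation]
Given $A$ and $B$ with entries in $[0,K]$, output a list that contains every pair $(i,j)$ with $c_{ij}\ge\tau$ and no pair with $c_{ij}<\tau/4$. The list may be in any order and may contain repeats.
\end{definition}

Their algorithm, diamond sampling, draws three-paths in the tripartite graph of $A$ and $B$ and tests whether they close into four-cycles. If $\|W\|_1$ is the total weight of these paths and
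\[
D=K\|W\|_1/\tau^2,
\]
then $O(D\log(mn))$ samples suffice~\cite[Theorem~4]{BKPS}. The stated storage is linear in the input size and in the number of samples. Low storage is one of the method's main advantages over locality sensitive hashing (LSH).

We ask how far time and storage can be reduced together. Their product can be brought down to about $D$, and in the worst case essentially no further.

\subsection{Limits of previous art}

Cohen and Lewis~\cite{CL} sample wedges, and Campagna and Pagh~\cite{CP} sample pairs according to their similarity. Lorenzen and Pham~\cite{LP} show that, for a single query vector, diamond sampling amounts to wedge sampling combined with a further sampling step. Algorithms based on sparse recovery~\cite{Pagh,BFN} give $\ell_2$ guarantees. None of this says how much time a given memory budget requires.

There are hardness results for approximate inner product search under complexity conjectures~\cite{APRS,ARW}, and for sparse multiplication in the semiring I/O model~\cite{PS}. The communication bounds of Woodruff and Zhang~\cite{WZ} are unconditional, but such a bound cannot exceed the input size.

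The closest work is on time--space tradeoffs. Abrahamson~\cite{Abr} proves $TS=\Omega(n^3)$, for small $S$, for the Boolean product of random $n\times n$ matrices of density $1/\sqrt n$. His algorithms read one matrix entry at a time. With adjacency lists, the same inputs admit $TS=\Ot(n^{2.5})$ (see Scenario~\ref{sc:exact}). Tradeoffs for finding many collisions~\cite{CC,Dinur} also depend on raw input, since a sorted index makes collisions easy to list.

Communication--space tradeoffs~\cite{BTY} are less sensitive to how the input is stored. Klauck~\cite{Klauck} proves an optimal one for the Boolean product, assuming that each entry is output at a predetermined point. The classical Boolean bound of Beame, Kornerup, and Whitmeyer~\cite{BKW} makes the same assumption. A sampler does not obey it: it reports whichever large entries it happens to find, and is silent about the rest. We need a bound that allows both indexing and this freedom.

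\subsection{The witness approach}

Following Borodin and Cook~\cite{BC}, we cut a computation into short windows. Each window is a protocol between the owners of $A$ and $B$, and we want it to name many large entries only with exponentially small probability. There are two obstacles. A large entry has a short certificate, namely a few common neighbors, so large rectangles of inputs with the same correct answer do exist. Also, the protocol chooses its own pairs, and different pairs may share common neighbors.

We therefore count \emph{witnesses}, the distinct common neighbors of the named pairs. We prove that a short protocol obtains only a constant number of witnesses per pair, on average. We then prove that in a typical sparse random input, every small set of large entries needs more than that.

The input distribution is the Bernoulli version of the one used by Babai, Frankl, and Simon~\cite{BFS} for disjointness. The first step adapts density restoration from lifting theorems~\cite{GLMWZ,GPW}; see~\cite{BFM,YZ} for related bounds on finding an intersection or a collision.

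\subsection{Our Contributions}

{\bf Trading memory for time:} We write $D=\sum_i\rho_i\sigma_i$, where $\rho_i=K\|\vec a_i\|_1/\tau$ and $\sigma_i=\sum_jc_{ij}/\tau$. For nonnegative integer inputs stored with prefix sums, we solve $\tau$-separation with $O(S+\log(mn))$ words of working memory in expected time
\[
\Ot\Bigl(m+\sum_i(\rho_i+\sigma_i)+D/S\Bigr)
\]
(Theorem~\ref{thm:upper}). The algorithm is a simple combination of wedge sampling~\cite{CL} and multipass selection~\cite{MP}.

{\bf A nearly matching lower bound:} This is our main result. Consider binary inputs with $m=n$, all $\rho_i\le\rho$, and $\sum_i\sigma_i\le n^2$, so that $D\le n^2\rho$. Let $n$ and $\rho$ be polynomially related, and let $\tau$ lie between a large constant and a polynomial. For every $S\le\min(n,\rho)$, our algorithm takes time $\Ot(n^2\rho/S)$, and every algorithm with $S$ words of logarithmic size needs time
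\[
n^2\rho^{1-\eps}/S
\]
(Theorem~\ref{thm:tight}). For constant $\tau$ and small $S$, this is polynomially larger than the input, the output, and the total number of wedges. In particular, with polylogarithmic memory the exponent of $D$ in the diamond sampling bound is optimal.

{\bf Robustness:} The lower bound allows arbitrary separate indexes of $A$ and $B$, such as any number of LSH tables. It still holds if half of the reported pairs are wrong (Theorem~\ref{thm:lower}). It applies to $t$-MAD when $t$ exceeds the memory size by a logarithmic factor, to exact sparse multiplication, and to link prediction. It does not cover $t=1$ or general joint indexes of $A$ and $B$.

\section{Preliminaries and notation}

Logarithms are base two, and $\Ot$ hides powers of $\log(mndK\tau/\delta)$, where $\delta\le 1/3$ is the error probability. The entries of $A$ and $B$ are integers in $[0,K]$, and $\tau$ is a positive integer. Matrix norms are entrywise.

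The tripartite graph has left nodes $i\in[m]$, \emph{centers} $k\in[d]$, and right nodes $j\in[n]$. Its edge weights are $a_{ki}$ and $b_{kj}$. A \emph{wedge} is a path $(i,k,j)$. The weight matrix of~\cite{BKPS} has entries $w_{ki}=a_{ki}\|\vec a_i\|_1\sum_jb_{kj}$. Summing over $k$ gives $\|\vec a_i\|_1\sum_jc_{ij}$, and hence
\[
D=\sum_i\rho_i\sigma_i .
\]
Row $i$ of $C$ can have an entry $c_{ij}\ge\tau$ only if $\rho_i\ge1$ and $\sigma_i\ge1$.

\begin{definition}[Separately indexed algorithm]
An \emph{index} of a matrix is a read-only array of $w$-bit words, of any length, determined by that matrix and a shared random string. The algorithm has one index of $A$, one index of $B$, and a working memory of $S\ge1$ words, initially zero. In one step it reads at most one word of one index, updates its memory, and appends at most one pair to a write-only output.
\end{definition}

For the lower bound, the address read may be any function of the memory, the step number, and the random string. The update and the output may also depend on the word read. Addresses beyond the end of an index return zero. Building the indexes is free.

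For the upper bound, we use an ordinary word RAM and the \emph{standard indexes}. These list the nonzeros of each column of $A$ and each row of $B$ in order, with prefix sums. For binary inputs they are just sorted adjacency lists.

\section{Sampling with bounded memory}

\subsection{Binary inputs}

Fix $i$ and draw $\Ot(\rho_i)$ random neighbors $k$ of $i$. The right neighbors of these centers form sorted lists, of expected total length $\Ot(\sigma_i)$. The number of lists containing $j$ estimates $c_{ij}$, so it is enough to merge the lists. A heap would need one pointer per list. With room for only $S$ pointers, we rescan the lists once for every $S$ merged elements, which accounts for the term $\rho_i\sigma_i/S$.

A \emph{successor query} returns the first element of a list above a given value.

\begin{lemma}\label{lem:merge}
With $O(S)$ words, $s$ strictly increasing lists of total length $M$ can be merged into one sorted stream using $O(s+M+sM/S)$ successor queries and heap operations.
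\end{lemma}

\begin{proof}
Give element $j$ of list $\ell$ the key $(j,\ell)$, ordered lexicographically, and remember the last key emitted. A phase scans the lists, finds the first remaining key of each, and keeps the $S$ smallest of these. Every remaining key of a discarded list is preceded by the $S$ kept keys. So the next $S$ keys lie in the kept lists, and a heap merge emits them. There are at most $M/S+1$ phases, and each costs $O(s)$ plus a constant per key emitted.
\end{proof}

\subsection{General inputs}

With weights, we also thin each list. Fix $i$ with $\rho_i\ge1$, and let $Q$ be the least power of two with $Q\ge K\|\vec a_i\|_1$. For $\xi\in\{0,\dots,Q-1\}$, define a list $L(\xi)\subseteq[n]$ as follows.

If $\xi\ge K\|\vec a_i\|_1$, the list is empty. Otherwise write $\xi=Ky+u$ with $0\le u<K$, and let $k$ satisfy
\[
\textstyle\sum_{k'<k}a_{k'i}\le y<\sum_{k'\le k}a_{k'i}.
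\]
Put $j$ in $L(\xi)$ if the interval $[\sum_{j'<j}b_{kj'},\sum_{j'\le j}b_{kj'})$ contains an integer congruent to $u$ modulo $K$. A successor query on $L(\xi)$ takes $O(1)$ binary searches in the standard indexes.

Exactly $a_{ki}$ values of $y$ select $k$. Since $b_{kj}\le K$, exactly $b_{kj}$ values of $u$ then select $j$. Thus, for uniform $\xi$,
\begin{equation}\label{eq:hit}
\Pr[j\in L(\xi)]=c_{ij}/Q .
\end{equation}

Let $\Lambda$ be the least even integer that is at least $\log(8mn/\delta)$. Algorithm~\ref{alg:main} uses $\Lambda$-wise independent samples. They are the truncated values of a random polynomial of degree less than $\Lambda$ over a large enough binary field. Hence any sample can be recomputed from $O(\Lambda)$ stored words.

\begin{algorithm}
\caption{Separation with bounded memory}\label{alg:main}
\begin{algorithmic}[1]
\ForAll{$i$ with $\rho_i\ge1$}
\State $s\gets\lceil32\Lambda Q/\tau\rceil$ and $\mu_0\gets s\tau/Q$
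\State Draw a seed for $\xi_1,\dots,\xi_s$
\State Merge $L(\xi_1),\dots,L(\xi_s)$ by Lemma~\ref{lem:merge}
\State Count the copies $x_j$ of each $j$ as they pass
\State Report $(i,j)$ if $x_j\ge\mu_0/2$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Complexity and space}

\begin{theorem}\label{thm:upper}
Given the standard indexes of matrices with integer entries in $[0,K]$, Algorithm~\ref{alg:main} solves $\tau$-separation with probability at least $1-\delta$. It uses $O(S+\log(mn/\delta))$ words and expected time
\[
\Ot\Bigl(m+\sum_{i:\rho_i\ge1}\bigl(\rho_i+\sigma_i+\rho_i\sigma_i/S\bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
We use the following inequality of Bellare and Rompel~\cite{BR}. If $\Lambda\ge4$ is even and $x$ is a sum of $\Lambda$-wise independent $[0,1]$ variables with $\E x=\mu$, then for $\Delta>0$,
\[
\Pr[|x-\mu|\ge\Delta]\le8\bigl((\Lambda\mu+\Lambda^2)/\Delta^2\bigr)^{\Lambda/2}.
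\]
By \eqref{eq:hit}, $x_j$ has mean $\mu=\mu_0c_{ij}/\tau$, and $\mu_0\ge32\Lambda$. If $c_{ij}\ge\tau$, an error needs a deviation of $\Delta=\mu/2$. If $c_{ij}<\tau/4$, it needs a deviation of $\Delta=\mu_0/4$. In both cases $(\Lambda\mu+\Lambda^2)/\Delta^2\le1/4$. Each pair therefore errs with probability at most $8\cdot2^{-\Lambda}\le\delta/(mn)$.

For the time, $1\le\rho_i\le Q/\tau<2\rho_i$ gives $s=O(\Lambda\rho_i)$ and $\mu_0=O(\Lambda)$. The expected total length of the lists is $\mu_0\sigma_i$. Now apply Lemma~\ref{lem:merge}.
\end{proof}

We can compute $\sigma_i$ in time $O(\nnz(\vec a_i))$ from the row sums of $B$, and skip $i$ if $\sigma_i<1$. Each remaining summand is at most $3\rho_i\sigma_i$. So logarithmically many words already give the time bound $\Ot(m+\nnz(A)+D)$ of diamond sampling.

\section{Analysis of the Hard Distribution}

Let $n,\rho\ge2$ be integers, and set $m=n$, $d=\rho^2$, and $p=1/\rho$. In the \emph{hard distribution}, the entries of $A$ and $B$ are independent, and each is $1$ with probability $p$ and $0$ otherwise. Thus $\E c_{ij}=dp^2=1$. The graph has $N=2n+d$ nodes. Fix an integer $g$, and define $\lambda$ and $h$, with
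\begin{equation}\label{eq:param}
350\le g\le\log N,\qquad \lambda=N^{1/g},\qquad h=25g^3 .
\end{equation}
A pair is \emph{good} if $c_{ij}\ge h$, and \emph{bad} otherwise. The witnesses of a set $G$ of pairs are
\[
\wit(G)=\{k: a_{ki}=b_{kj}=1\text{ for some }(i,j)\in G\}.
\]
In the next two lemmas, $\beta$ and $q$ are positive integers with
\begin{equation}\label{eq:budget}
6q\log N\le\beta\le\rho/(16\lambda).
\end{equation}

\subsection{Short protocols obtain few witnesses}

\begin{lemma}\label{lem:protocol}
Alice holds $A$ and Bob holds $B$, drawn from the hard distribution. They run a deterministic protocol of at most $\beta$ bits, whose transcript determines a set $G$ of at most $q$ pairs. Then
\[
\Pr\bigl[|\wit(G)|\ge8gq\bigr]\le2^{-q}.
\]
\end{lemma}

\begin{proof}
Fix a set $H$ of at most $q$ pairs. We bound the probability that $G=H$ and $|\wit(H)|\ge8gq$, and sum over $H$ at the end. Call an entry of $A$ or $B$ \emph{relevant} if its column occurs in a pair of $H$. Each player has at most $q$ relevant entries at each center.

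\smallskip\emph{An exposure process.}
We follow the protocol and ask extra questions, each about one matrix only. The inputs consistent with all bits and answers so far form a rectangle $X\times Y$. Hence $A$ and $B$ stay independent given the history. Along the way, some centers become \emph{marked}, and some entries at marked centers become \emph{exposed}. The history determines the values of the exposed entries.

A player is \emph{spread} if every nonempty set $I$ of that player's relevant entries at unmarked centers satisfies
\begin{equation}\label{eq:spread}
\Pr[\text{all entries of $I$ are }1\mid\text{history}]\le(16p)^{|I|}.
\end{equation}
Initially both players are spread. After each protocol bit, call its sender \emph{active} and the other player \emph{passive}, and run the following repair.
\begin{enumerate}
\item While the active player is not spread, take the first set $I$ violating \eqref{eq:spread}, and ask whether all its entries are $1$. If they are, expose them and mark their centers.
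\item Let $U$ be the set of centers marked in this execution of step 1. If $U$ is empty, end the repair. Otherwise expose all relevant entries of the passive player at centers in $U$. A center of $U$ is a \emph{hit} if one of these entries at that center is $1$. Swap the two roles and return to step 1.
\end{enumerate}
Each question either marks a new center or strictly shrinks the rectangle, so the process is finite. No entry is exposed twice.

Step 1 leaves the passive player's distribution unchanged, and step 2 leaves the active player's distribution unchanged. Marking centers only removes conditions from \eqref{eq:spread}. By induction, the passive player is spread whenever step 1 begins, and both players are spread whenever a repair ends.

\smallskip\emph{Few centers are marked.}
Let $M$ be the number of marked centers. If $e_1$ ones and $e_0$ zeros have been exposed, put
\[
R=\frac{p^{e_1}(1-p)^{e_0}}{\Pr[X\times Y]},\qquad \Phi=2^M\sqrt R .
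\]
All inputs in $X\times Y$ have the exposed values, so $R\ge1$. Initially $\Phi=1$. We bound the expected factor by which each kind of move multiplies $\Phi$.

A protocol bit with conditional probabilities $\alpha$ and $1-\alpha$ gives $\sqrt\alpha+\sqrt{1-\alpha}\le\sqrt2$.

A question in step 1 is answered yes with probability $\alpha>(16p)^{|I|}$, and it marks at most $|I|$ centers. Its factor is at most
\[
\alpha\,2^{|I|}\sqrt{p^{|I|}/\alpha}+\sqrt{1-\alpha}
\le\alpha\,2^{-|I|}+1-\alpha/2\le1 .
\]

In step 2, let $\mu$ and $\nu$ be the original and the conditional distributions of the entries being exposed. The factor is $\sum_y\sqrt{\mu(y)\nu(y)}\le1$, by Cauchy--Schwarz.

At the end of the process, therefore, $\E\,2^M\le\E\,\Phi\le2^{\beta/2}$. By Markov's inequality and \eqref{eq:budget},
\begin{equation}\label{eq:marked}
\Pr[M>\beta]\le2^{-\beta/2}\le N^{-3q}.
\end{equation}

\smallskip\emph{Few centers are hits.}
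Condition on the history just before an exposure in step 2. When the preceding step 1 began, the passive player was spread and $U$ was unmarked. That player's distribution has not changed since. For $J\subseteq U$, a union bound over one relevant entry per center shows that all centers of $J$ are hits with probability at most $(16pq)^{|J|}$. So the number $Z_U$ of hits in $U$ satisfies
\[
\E\,\lambda^{Z_U}\le\sum_{J\subseteq U}\bigl((\lambda-1)16pq\bigr)^{|J|}\le e^{16pq\lambda|U|}.
\]
The sets $U$ partition the marked centers. Iterating this conditional bound, the total number $Z$ of hits satisfies $\E[\lambda^Ze^{-16pq\lambda M}]\le1$. If $M\le\beta$, then $16pq\lambda M\le q$ by \eqref{eq:budget}. Put $z=4gq$. Then
\begin{equation}\label{eq:hits}
\Pr[M\le\beta,\ Z\ge z]\le e^q\lambda^{-z}=e^qN^{-4q}\le N^{-3q}.
\end{equation}
Every marked center in $\wit(H)$ is a hit, because both players have a relevant $1$ there.

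\smallskip\emph{Few witnesses are unmarked.}
Condition on the final history, where the players are independent and spread. If $\wit(H)$ has $z$ unmarked centers, choose for each a pair of $H$ that it witnesses. This gives $z$ distinct relevant ones in $A$ and $z$ in $B$. Since $dp^2=1$ and $z\ge1400q$, the conditional probability of this event is at most
\begin{equation}\label{eq:free}
\binom dz q^z(16p)^{2z}\le\Bigl(\frac{256\,e\,q}{z}\Bigr)^z\le2^{-z}.
\end{equation}

\smallskip\emph{Summing over $H$.}
The final history includes the transcript, so it determines whether $G=H$. Hence \eqref{eq:marked}, \eqref{eq:hits}, and \eqref{eq:free} give
\[
\Pr[G=H,\ |\wit(H)|\ge2z]\le2N^{-3q}+2^{-z}\Pr[G=H].
\]
There are at most $(n^2+1)^q\le N^{2q}$ choices of $H$. The sum is at most $2N^{-q}+2^{-z}\le2^{-q}$.
\end{proof}

\subsection{Good pairs need many witnesses}

\begin{lemma}\label{lem:expand}
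With probability at least $1-2/N$ over the hard distribution, every set $G$ of at most $q$ pairs that contains at least $q/3$ good pairs has $|\wit(G)|\ge8gq$.
\end{lemma}

\begin{proof}
Call the graph \emph{thin} if every set of $v\le\rho/\lambda$ nodes spans at most $2gv$ edges. For such $v$ we have $vp\le1/\lambda$. The probability that the graph is not thin is at most
\begin{align*}
\sum_{1\le v\le\rho/\lambda}N^v\binom{v^2}{2gv}p^{2gv}
&\le\sum_{1\le v\le\rho/\lambda}N^v\Bigl(\frac{evp}{2g}\Bigr)^{2gv}\\
&\le\sum_{v\ge1}N^{-v}\le2/N .
\end{align*}

Suppose that the graph is thin and that $G$ is a counterexample. Consider the subgraph induced by $\wit(G)$ and the endpoints of the pairs in $G$. It has fewer than $8gq+2q\le9gq$ nodes, and $9gq\le\rho/\lambda$ by \eqref{eq:param} and \eqref{eq:budget}. By thinness, any set $F$ of its edges touches at least $|F|/(2g)$ nodes. Hall's theorem then assigns each edge to an endpoint, its \emph{owner}, so that no node owns more than $2g$ edges.

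A good pair $(i,j)\in G$ has at least $h$ wedges, all in this subgraph. At most $4g$ of them use an edge owned by $i$ or $j$. So in at least $h-4g\ge24g^3$ of them, the center owns both edges. A center that owns $x$ left edges and $y$ right edges accounts for $xy\le g^2$ such wedges in total. Hence
\[
|\wit(G)|\ge(q/3)\cdot24g^3/g^2=8gq,
\]
a contradiction.
\end{proof}

The failure probability in Lemma~\ref{lem:expand} is not exponentially small. This does no harm, because the event depends only on the input, and we pay for it once rather than once per memory state.

\subsection{Time--space bounds}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:param}, $w\ge\log N$, and $t\ge10Sw$. Consider a separately indexed algorithm with $S$ words that runs for at most $T$ steps on the hard distribution. Suppose that, with probability greater than $3/N$, it reports at least $t$ distinct good pairs and makes at most $t$ reports of bad pairs. Then
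\[
TS\ge\frac{t\rho}{1000\,N^{1/g}\,w^2}.
\]
\end{theorem}

\begin{proof}
Clearly $t\le T$ and $t\le n^2$. The claim is immediate if $\rho<16\lambda$ or $T>t\rho$. So assume that $\rho\ge16\lambda$ and $T\le t\rho\le N^3$. Put
\[
\beta=\lfloor\rho/(16\lambda)\rfloor\ge\rho/(32\lambda),\qquad q=5Sw .
\]
If $6qw>\beta$, then $S>\beta/(30w^2)$, and the claim follows from $T\ge t$. Otherwise \eqref{eq:budget} holds, and $T_0=\lfloor\beta/w\rfloor$ is at least $\beta/(2w)$.

Fix a random string for which the success probability exceeds $3/N$. A \emph{window} is specified by a starting step and the memory contents at that step. It runs the algorithm from there until it has made $T_0$ steps, or has reported $q$ distinct pairs, or the algorithm ends.

Alice and Bob can simulate a fixed window with at most $\beta$ bits. Both know the memory, and hence the next address. The owner of the addressed index sends the word, and both perform the update. The transcript determines the set of reported pairs.

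There are at most $T2^{Sw}\le2^{(S+3)w}$ windows. By Lemma~\ref{lem:protocol}, the probability that some window reports a set with at least $8gq$ witnesses is at most $2^{(S+3)w-q}\le1/N$. Together with Lemma~\ref{lem:expand}, this gives an input on which the algorithm succeeds and every window reports fewer than $q/3$ distinct good pairs.

Cut the run on this input into consecutive windows. At most $T/T_0$ of them have length $T_0$. Every other window, except possibly the last, reports $q$ distinct pairs, and more than $2q/3$ of these are bad. There are at most $3t/(2q)$ windows of that kind. Counting good pairs gives
\[
t\le\frac q3\Bigl(\frac T{T_0}+1+\frac{3t}{2q}\Bigr).
\]
Since $t\ge2q$, it follows that $T/T_0\ge3t/(2q)-1\ge t/q$. Thus $TS\ge t\beta/(10w^2)$, which proves the claim.
\end{proof}

We now express the bound in the parameters of diamond sampling. Let $\mathcal I(n,\rho,\tau)$ be the class of binary inputs with $m=n$, at most $\rho^2\tau$ rows, all $\rho_i\le\rho$, and $\sum_i\sigma_i\le n^2$. Every input in this class has $D\le n^2\rho$.

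\begin{theorem}\label{thm:tight}
Fix $\eps>0$ and $\gamma\ge1$, and let words have $O(\log\rho)$ bits. There is a constant $\tau_0$ such that the following holds for all sufficiently large $\rho$. Suppose that
\[
\rho^{1/\gamma}\le n\le\rho^\gamma,\quad \tau_0\le\tau\le\rho^\gamma,\quad 1\le S\le\min(n,\rho).
\]
Consider $\tau$-separation on $\mathcal I(n,\rho,\tau)$ with success probability $2/3$.
\begin{enumerate}
\item Algorithm~\ref{alg:main} solves it with $O(S+\log\rho)$ words in expected time $\Ot(n^2\rho/S)$.
\item Every separately indexed algorithm that solves it with $S$ words has expected time at least $n^2\rho^{1-\eps}/S$ on some input of the class.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives time $\Ot(n\rho+n^2+n^2\rho/S)$, which proves the first part.

For the second part, take $g=\max(350,\lceil4\gamma/\eps\rceil)$ and $\tau_0=8h$. Since $N\le3\rho^{2\gamma}$, we have $\lambda\le2\rho^{\eps/2}$. Widen the words, if necessary, so that $w\ge\log N$. Put $\eta=\tau_0^{-\tau_0}/8$. With probability at least $0.9-o(1)$, an input from the hard distribution has three properties.
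\begin{itemize}
\item Every column of $A$ has at most $2\rho$ ones. By the Chernoff bound, this fails with probability at most $ne^{-\rho/3}$.
\item $\|C\|_1\le10n^2$. By Markov's inequality, this fails with probability at most $0.1$.
\item At least $\eta n^2$ pairs have $c_{ij}\ge\tau_0$. Each pair does so with probability at least $\binom d{\tau_0}d^{-\tau_0}(1-1/d)^d\ge2\eta$. Pairs with no common endpoint are independent, so the count has variance at most $2n^3$. By Chebyshev's inequality, this property fails with probability $o(1)$.
\end{itemize}

Now repeat every row of both matrices $f=\lceil\tau/\tau_0\rceil$ times, and note that $f\le\tau/(4h)$. By the first two properties, the new input lies in $\mathcal I(n,\rho,\tau)$. An index of a repeated matrix is also an index of the original one. Pairs with $c_{ij}\ge\tau_0$ now have dot product at least $\tau$, and bad pairs have dot product below $fh\le\tau/4$. So a correct answer contains at least $t=\lceil\eta n^2\rceil$ good pairs and no bad pair.

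Let $T$ bound the expected time on the class, and stop the algorithm after $3T$ steps. It remains correct with probability at least $1/3$ on each input of the class, and hence with probability greater than $3/N$ on our distribution. Since $S\le n$, we have $t\ge10Sw$ for large $\rho$. Theorem~\ref{thm:lower} gives
\[
3TS\ge\frac{\eta\,n^2\rho^{1-\eps/2}}{2000\,w^2}\ge3n^2\rho^{1-\eps}
\]
for large $\rho$.
\end{proof}

For example, take $n=\rho$ and $\tau=\tau_0$. The input size, output size, and wedge count of the hard inputs are all of order $n^2$, while $D$ is of order $n^3$. Up to a factor $n^\eps$ and logarithms, the optimal time is $n^3/S$ from logarithmic memory up to $S=n$, where it reaches the output size.

The result is asymptotic, and our constant $\tau_0$ is very large. Some lower limit on $\tau$ is necessary. For binary inputs and $\tau\le4$, printing the endpoints of every wedge is a correct answer and needs only $O(1)$ words.

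\section{Applications and Comparisons}

\subsection{Applications of the lower bound}

In these scenarios the input comes from the hard distribution. The parameters and the constants $\tau_0,\eta$ are as in Theorem~\ref{thm:tight} and its proof, and algorithms are separately indexed and succeed with probability $2/3$.

\begin{scenario}[Top-$t$ search]
Suppose that $20Sw\le t\le\eta n^2$. An algorithm must return $t$ distinct pairs, at least half of which have dot product at least one eighth of the $t$-th largest.
\end{scenario}

With high probability the $t$-th largest entry is at least $8h$, so those pairs are good. Theorem~\ref{thm:lower}, applied with $\lceil t/2\rceil$, gives $TS\ge t\rho^{1-\eps}$. Thus each reported pair costs nearly a $1/S$ fraction of an exact sparse dot product.

\begin{scenario}[Exact computation]\label{sc:exact}
An algorithm must print all nonzero entries of $A^TB$ with their values, in any order.
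\end{scenario}

Keeping only the values that are at least $\tau_0$ solves $\tau_0$-separation, so $TS\ge n^2\rho^{1-\eps}$. This holds although the expected number of nonzero scalar products is only $n^2$. Applying Lemma~\ref{lem:merge} to the lists of all neighbors of each $i$, without sampling, takes expected time $\Ot(n^2\rho/S)$ on these inputs.

\begin{scenario}[Link prediction]
A graph is available through degree, neighbor, and edge queries. An algorithm must list all nonadjacent pairs with at least $\tau_0$ common neighbors, and none with fewer than $\tau_0/4$.
\end{scenario}

Use the tripartite graph with $n=\rho^2$. With high probability it has $\Theta(\rho^3)$ edges and $\Theta(\rho^5)$ three-paths. Each graph query can be answered by $O(1)$ reads of separate indexes of $A$ and $B$. Keeping only the reported left--right pairs solves $\tau_0$-separation. So $TS=\Omega(\rho^{5-\eps})$ for $S\le\rho$, which is nearly the number of three-paths.

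\subsection{Comparison to diamond sampling}

The table $W$ of~\cite{BKPS} depends on both matrices, so it is not literally a separate index. However, it depends on $B$ only through the row sums, and these can be made constant.

Take $n=\rho^2$ and $\tau=\tau_0$. With high probability, all row sums of $B$ and column sums of $A$ are at most $2\rho$. Append columns with a single $1$ to $B$ until every row sum equals $2\rho$. A correct answer contains no pair with a new column, and $\|W\|_1\le n(2\rho)^3=8n^2\rho$. Now $W$ is a function of $A$ alone. On these padded inputs, the bound $TS\ge n^2\rho^{1-\eps}$ therefore holds even if all the preprocessing of diamond sampling is supplied for free.

\subsection{Comparison to hashing and joint indexes}

Hash tables for $A$ and $B$ are separate indexes, even when they use shared or asymmetric hash functions~\cite{SL}. So no amount of read-only LSH storage circumvents Theorem~\ref{thm:tight}.

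A joint index is different, since a large one can store the answer. Extending the theorem even to joint indexes of near-linear size would have strong consequences. If such an index decided whether $c_{ij}\ge\tau$ with $u$ reads, testing all pairs would give $TS=O(n^2u^2)$. The extension would thus imply a polynomial lower bound for static data structures in the cell-probe model, which is beyond known techniques. We also leave open the tradeoffs for signed inputs and for finding the single largest entry.

\end{document}
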